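\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Vote}{\mathrm{BlockVote}}

\title{A Simple Private Estimator for Unbounded Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kamath, Mouzakis, Singhal, Steinke, and Ullman that any Gaussian $\cN(\mu,\Sigma)$ can be learned in polynomial time under approximate differential privacy, with no prior bounds on its parameters. Our estimator reweights the samples once and releases Gaussian vectors whose covariance is the weighted second moment. The new ingredient is the weighting rule, in which disjoint blocks of the data vote on each individual point, and whose stability is proved by counting votes. There is no preconditioner, no iterative outlier removal, no separate estimator for the mean, and no special case for singular $\Sigma$.
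\end{abstract}

\section{Introduction}

The empirical mean and covariance of a Gaussian sample are accurate however the Gaussian is located, scaled, or stretched. It is much harder to obtain such a guarantee under \emph{differential privacy (DP)}~\cite{DMNS06}. One record can move these statistics arbitrarily far. The usual remedy, clipping the data to a known region and adding noise, presupposes that we already know roughly what $\mu$ and $\Sigma$ are.

Kamath, Mouzakis, Singhal, Steinke, and Ullman~\cite{KMSSU22} proved that no such knowledge is needed, even for a polynomial-time algorithm. Their proof builds a private preconditioner, one eigenvalue at a time, out of private eigenvalue estimation, private subspace recovery, and two rescaling procedures. It then calls estimators for well-conditioned Gaussians. Cleaner routes are known, notably those of Ashtiani and Liaw~\cite{AL22} and of Brown, Hopkins, and Smith~\cite{BHS23}. The first still chains several private estimators together, and the second analyzes a family of iterative outlier filters. We show that a single counting argument can replace this machinery.

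\subsection{Results}

We prove the main theorem of~\cite{KMSSU22} in the following form.

\begin{thm}[Informal; see Theorem~\ref{thm:main}]\label{thm:intro}
Let $\mu\in\R^d$ and $\Sigma\succeq0$ be arbitrary and unknown. From
\[
n\ \ge\ \tilde O\left(\frac{d^2}{\alpha^2}+\frac{d^2\sqrt{\log(1/\delta)}}{\alpha\eps}+\frac{d\log(1/\delta)}{\eps}\right)
\]
samples of $\cN(\mu,\Sigma)$, an $(\eps,\delta)$-DP algorithm computes in polynomial time a pair $(\hat\mu,\hat\Sigma)$ that with high probability satisfies
\[
\|\Sigma^{-1/2}(\hat\mu-\mu)\|_2\le\alpha
\qquad\text{and}\qquad
\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|_F\le\alpha,
\]
and for which $\cN(\hat\mu,\hat\Sigma)$ is within total variation distance $O(\alpha)$ of $\cN(\mu,\Sigma)$.
\end{thm}

The bound of~\cite{KMSSU22} has $d^{5/2}$ in the last term, so Theorem~\ref{thm:intro} implies it. For nonsingular $\Sigma$ the rate above is that of~\cite{BHS23}, and our contribution is the proof. It occupies Sections~\ref{sec:vote}--\ref{sec:final} and imports only textbook facts: the Laplace mechanism, a $\chi^2$ tail bound, and concentration of the empirical second moment. Table~\ref{tab:proofs} compares the proofs.

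\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{@{}llp{4.3cm}ll@{}}
\toprule
Reference & Sample Complexity & Covariance & Mean & Singular $\Sigma$\\
\midrule
\cite{KMSSU22} & $\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\eps}+\frac{d^{5/2}}{\eps}$ & Iterative preconditioner, then a second private estimator & Separate & Separate\\[4pt]
\cite{AL22} & $\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\eps}$ & One-step preconditioner, then a second private estimator & Separate & Separate\\[4pt]
\cite{BHS23} & $\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\eps}$ & Iterative filtering at many thresholds, then sampling & Separate & Separate\\[4pt]
This work & $\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\eps}$ & One vote, then sampling & Included & Included\\
\bottomrule
\end{tabular}
\caption{Polynomial-time private estimators for unbounded Gaussians, with logarithmic factors omitted. ``Separate'' means that a further private algorithm is needed.}
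\label{tab:proofs}
\end{table}

\subsection{Overview of Techniques}

Replace each sample $X_j$ by $Z_j=(1,X_j)\in\R^{d+1}$. The second moment of $Z_j$ encodes both $\mu$ and $\Sigma$, so there is only one matrix to estimate. As in~\cite{AKTVZ23,BHS23}, we form a weighted sum $M=\sum_j w_jZ_jZ_j^\top$ and release $N\approx d^2/\alpha^2$ draws from $\cN(0,M/n)$. This is private if one record changes $M$ by at most about $\eps/\sqrt N$, in Frobenius norm relative to $M$ itself. The whole difficulty is to find weights with this property.

We would like to keep only points that are small relative to $M$. This requirement is circular, because $M$ depends on which points are kept, and discarding one outlier can expose another. The circularity is the reason that the filters of~\cite{BHS23,DHK23} iterate.

We avoid it by splitting the data into $4t$ fixed blocks. A block $B$ \emph{accepts} a point $z$ if $zz^\top\preceq\sum_{j\in B}Z_jZ_j^\top$, and \emph{rejects} it otherwise. The weight of a point falls linearly from $1$ to $0$ as its number of rejections rises from $t$ to $2t$. We privately test that fewer than $t$ points have $t$ or more rejections. When this holds, it has two consequences.
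\begin{enumerate}
\item \emph{The weights barely move.} A record affects the vote of only one block. So, apart from its own weight, it changes fewer than $t$ weights, each by at most $1/t$.
\item \emph{Every retained point is small.} A point $z$ of positive weight is accepted by at least $2t$ blocks, and at least $t$ of these enter $M$ at full weight. Summing over them gives $zz^\top\preceq M/t$.
\end{enumerate}
Hence the relative change in $M$ is $O(1/t)$, and $t\approx\sqrt N/\eps\approx d/(\alpha\eps)$ suffices for privacy. On Gaussian data, blocks of size $\tilde O(d)$ accept every sample, so $M/n$ is just the empirical second moment. The blocks use $\tilde O(td)=\tilde O(d^2/(\alpha\eps))$ samples in all.

\subsection{Related Work}

\paragraph{Private Estimation of Unbounded Gaussians.}
Karwa and Vadhan~\cite{KV18} solved the univariate problem. In higher dimensions, the estimator of~\cite{KLSU19} depends logarithmically on prior bounds, and~\cite{AAK21} removed that dependence nonconstructively. Polynomial-time estimators were found concurrently in~\cite{KMSSU22,AL22,KMV22}. Sum-of-squares methods give estimators that are also robust~\cite{KMV22,AKTVZ23,HKMN23}, a property we do not pursue.

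\paragraph{The Closest Proofs.}
Our outline is that of Brown, Hopkins, and Smith~\cite{BHS23}, who build on~\cite{BGSUZ21}. From them we take the plan of testing a low-sensitivity score and then sampling from a reweighted covariance. We also take the principle that $\ell_1$-close weights on small points give close matrices, and our score is modeled on theirs. They obtain their weights from the largest outlier-free subsets at $\Theta(\log(1/\delta)/\eps)$ thresholds. They must show that these subsets are unique, are found by a greedy algorithm, interlace on neighboring inputs, and remain outlier-free when averaged. They then construct a second stable estimator for the mean. Here Lemma~\ref{lem:stable} takes the place of these steps. Their algorithm is faster than ours, and it can estimate the mean alone from $\tilde O(d)$ samples. Duchi, Haque, and Kuditipudi~\cite{DHK23} analyze a randomized iterative filter that allows singular covariances.

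Weights that interpolate linearly in a count of agreeing blocks come from Ashtiani and Liaw~\cite{AL22}; see also~\cite{NRS07,TCKMS22}. There, blocks vote on \emph{blocks}. One record can then eliminate a whole block, which changes the sum by about $\sqrt d/t$ in relative Frobenius norm, and the aggregate serves as a preconditioner for further estimators. Letting blocks vote on \emph{points} removes the factor $\sqrt d$, and with it the later stages. To our knowledge, this rule and its analysis are new.

\paragraph{Other Ingredients.}
The private test is an instance of propose-test-release~\cite{DL09}. Releasing samples from a stable covariance is the Gaussian sampling mechanism of Alabi, Kothari, Tankala, Venkat, and Zhang~\cite{AKTVZ23}, a relative of the Johnson--Lindenstrauss mechanism~\cite{BBDS12}. Appending a constant coordinate is a classical device in robust statistics; see, e.g.,~\cite{KT91}. Zare Moayedi, Yassaee, and Ebrahimi~\cite{ZYE26} recently used it, with weights adapted from~\cite{BHS23}, for private multi-sampling. Their result also yields a learner for nonsingular Gaussians.

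\subsection{Organization of the Paper}

Section~\ref{sec:prelims} lists the standard facts we use. Section~\ref{sec:vote} analyzes the vote, and Section~\ref{sec:sampling} analyzes Gaussian sampling. Section~\ref{sec:final} combines the two to prove the theorem.

\section{Preliminaries}\label{sec:prelims}

Logarithms are natural. Throughout, $\eps,\alpha\in(0,1]$ and $\delta,\beta\in(0,1/2]$.\footnote{For $\eps>1$, run the algorithm with $\eps=1$. The cost is $d^2/\alpha^2$ times polylogarithmic factors, which is within the bound of~\cite{KMSSU22}.} Running time counts exact operations on real numbers, including draws of scalar Gaussian and Laplace variables.

\subsection{Differential Privacy Preliminaries}

\begin{defn}[\cite{DMNS06}]
Call two $n$-tuples \emph{neighbors} if they agree outside one index. An algorithm $\cA$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\cA(X')\in S]\le e^\eps\Pr[\cA(X)\in S]+\delta$ for all neighbors $X,X'$ and all events $S$.
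\end{defn}

Inequalities of this form are preserved by \emph{post-processing}, that is, by applying the same map to both random variables. We write $\Lap(b)$ for the distribution with density $e^{-|x|/b}/(2b)$. The next fact is immediate from this formula.

\begin{fact}[Laplace Mechanism~\cite{DMNS06}]\label{fact:lap}
Let $\xi\sim\Lap(2/\eps)$. If $|h-h'|\le1$, then $\Pr[h'+\xi\in S]\le e^{\eps/2}\Pr[h+\xi\in S]$ for every event $S$. Also $\Pr[\xi\ge x]=\Pr[\xi\le-x]=\frac12e^{-\eps x/2}$ for $x\ge0$.
\end{fact}

\subsection{Distribution Estimation Preliminaries}

For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\preceq$ is the positive semidefinite (PSD) order. For every PSD matrix $M$, singular or not,
\begin{equation}\label{eq:factor}
zz^\top\preceq M\quad\Longrightarrow\quad z=M^{1/2}v\ \text{ for some $v$ with }\|v\|_2\le1.
\end{equation}
Indeed, $z$ is orthogonal to the kernel of $M$, so $z=My$ for some $y$. Then $v=M^{1/2}y$ satisfies $\|v\|_2^4=(z^\top y)^2\le y^\top My=\|v\|_2^2$.

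\begin{fact}\label{fact:conc}
There is a universal constant $C\ge1$ with the following property. Let $U_1,\dots,U_m\in\R^{d+1}$ be i.i.d., distributed either as $\cN(0,\id_{d+1})$ or as $(1,G)$ with $G\sim\cN(0,\id_d)$. Each of the following holds with probability at least $1-\beta$:
\begin{enumerate}
\item[(a)] $\|U_1\|_2^2\le C(d+\log(1/\beta))$;
\item[(b)] $\big\|\frac1m\sum_jU_jU_j^\top-\id\big\|_2\le\theta$, provided that $0<\theta\le1$ and $m\ge C(d+\log(1/\beta))/\theta^2$.
\end{enumerate}
\end{fact}

Part (a) is the $\chi^2$ tail bound~\cite{LM00}. Part (b) is~\cite[Theorem 5.39]{Ver12}, which applies because both distributions have second moment $\id$ and sub-Gaussian norm $O(1)$.

\section{Block Voting}\label{sec:vote}

This section contains the main step of the proof. Algorithm~\ref{alg:vote} is deterministic. It returns a weighted second moment $M$ together with a score $h$, and a small score certifies that $M$ is stable. We make no assumption about the input.

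\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{$\Vote_t(Z)$}\label{alg:vote}
\KwIn{Vectors $Z_1,\dots,Z_n\in\R^{d+1}$. An integer $t\ge1$.}
\KwOut{A PSD matrix $M$ and an integer $h$.}
Partition the indices $[n]$ into $4t$ blocks by their residues modulo $4t$.\;
For a vector $z$, let $r(z)$ be the number of blocks $B$ with $zz^\top\not\preceq\sum_{j\in B}Z_jZ_j^\top$.\;
Set $M\gets\sum_{j=1}^nw(Z_j)Z_jZ_j^\top$, where $w(z)=\min\{1,\max\{0,\,2-r(z)/t\}\}$.\;
Let $h\ge0$ be the least integer such that at most $h$ indices $j$ have $r(Z_j)>h$.\;
\Return $(M,h)$.\;
\end{algorithm}

\begin{lem}[Stability]\label{lem:stable}
Let $(M,h)$ and $(M',h')$ be the outputs of $\Vote_t$ on neighbors $Z$ and $Z'$. Then $|h-h'|\le1$. Moreover, if $h<t$, then $M'=M^{1/2}(\id+E)M^{1/2}$ for a symmetric matrix $E$ with $\|E\|_F\le3/t$.
\end{lem}

\begin{proof}
Let $Z$ and $Z'$ agree outside index $i$, and write $r',w'$ for the functions computed from $Z'$. Only one block contains $i$, so
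\begin{equation}\label{eq:onevote}
|r(z)-r'(z)|\le1\quad\text{for every vector }z.
\end{equation}
At most $h$ indices $j\ne i$ have $r'(Z_j)>h+1$, since each of them has $r(Z_j)>h$. Allowing for $i$, we get $h'\le h+1$. By symmetry, $|h-h'|\le1$.

Now let $h<t$, and put $J=\{j:r(Z_j)\ge t\}$, so that $|J|\le h<t$. For $j\notin J$ we have $w(Z_j)=w'(Z_j)=1$ by~\eqref{eq:onevote}. Therefore
\begin{equation}\label{eq:diff}
M'-M=w'(Z_i')\,Z_i'{Z_i'}^\top-w(Z_i)\,Z_iZ_i^\top+\sum_{j\in J\setminus\{i\}}\big(w'(Z_j)-w(Z_j)\big)Z_jZ_j^\top .
\end{equation}
By~\eqref{eq:onevote} again, the absolute values of the coefficients sum to at most $2+|J|/t\le3$.

Consider a term $zz^\top$ of~\eqref{eq:diff} with a nonzero coefficient. Either $w(z)>0$ or $w'(z)>0$, and in both cases $r(z)\le2t$. So at least $2t$ blocks $B$ satisfy $zz^\top\preceq\sum_{j\in B}Z_jZ_j^\top$, and at least $t$ of these are disjoint from $J$. Summing over $t$ such blocks gives
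\[
t\,zz^\top\preceq\sum_{j\notin J}Z_jZ_j^\top\preceq M .
\]
By~\eqref{eq:factor}, $zz^\top=M^{1/2}vv^\top M^{1/2}$ with $\|vv^\top\|_F=\|v\|_2^2\le1/t$. Substituting this for each term of~\eqref{eq:diff} and applying the triangle inequality proves the lemma.
\end{proof}

\section{Gaussian Sampling}\label{sec:sampling}

Next we check that Gaussian samples conceal a perturbation of the kind left by Lemma~\ref{lem:stable}. This is the mechanism of~\cite{AKTVZ23}, and we include the calculation to keep the proof self-contained.

\begin{lem}\label{lem:sampling}
Let $N\ge1$ and $L=\log(1/\delta)$. Let $M\succeq0$ and $M'=M^{1/2}(\id+E)M^{1/2}$, where $E$ is symmetric and
\[
\|E\|_F\le\frac{\eps}{8(\sqrt{NL}+L)}.
\]
Then $Q=\cN(0,M)^{\otimes N}$ and $Q'=\cN(0,M')^{\otimes N}$ satisfy $Q'(S)\le e^{\eps/2}Q(S)+\delta$ for every event $S$.
\end{lem}

\begin{proof}
Multiplying each sample by $M^{1/2}$ is post-processing, so we may assume $M=\id$. After a rotation, $E$ is diagonal, with entries $\lambda_k$. A draw from $Q'$ then has coordinates $\sqrt{1+\lambda_k}\,g_{\ell k}$ with $g_{\ell k}$ independent standard Gaussians, and at this draw $\log(dQ'/dQ)$ equals
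\[
\Lambda=\frac12\sum_{\ell=1}^N\sum_k\big(\lambda_kg_{\ell k}^2-\log(1+\lambda_k)\big).
\]
Let $s=4L/\eps\ge1$, so that $|\lambda_k|\le s|\lambda_k|\le1/2$. For $|x|\le1/2$ and $g\sim\cN(0,1)$, we have $\mathbb E\,e^{xg^2/2}=(1-x)^{-1/2}$ and $\log(1+x)\ge x-x^2$. Hence
\[
\log\mathbb E\,e^{s\Lambda}
=-\frac N2\sum_k\big(\log(1-s\lambda_k)+s\log(1+\lambda_k)\big)
\le\frac N2(s^2+s)\|E\|_F^2\le L .
\]
Markov's inequality gives $\Pr[\Lambda>\eps/2]\le e^{L-s\eps/2}=\delta$. Outside this event, $dQ'/dQ\le e^{\eps/2}$.
\end{proof}

\section{Our Estimator}\label{sec:final}

The estimator runs the vote on the vectors $(1,X_j)$, tests the score, and samples. It then reads both parameters off the second moment of the new samples. Below, $C$ is the constant of Fact~\ref{fact:conc}.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Differentially Private $\mathrm{GaussianEstimator}_{\eps,\delta,\alpha,\beta}(X)$}\label{alg:main}
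\KwIn{Samples $X_1,\dots,X_n\in\R^d$. Parameters $\eps,\delta,\alpha,\beta$.}
\KwOut{A vector $\hat\mu$ and a PSD matrix $\hat\Sigma$, or $\bot$.}
Set $\eta\gets\frac{\alpha}{6\sqrt d}$,\quad $N\gets\Big\lceil\frac{C(d+\log(5/\beta))}{\eta^2}\Big\rceil$,\quad $t\gets\Big\lceil\frac{24}{\eps}\Big(\sqrt{N\log\frac1\delta}+\log\frac1{\delta\beta}\Big)\Big\rceil$.\;
Set $(M,h)\gets\Vote_t(Z)$, where $Z_j=(1,X_j)$.\;
Draw $\xi\sim\Lap(2/\eps)$. If $h+\xi>t/2$, \Return $\bot$.\;
Draw $Y_1,\dots,Y_N\sim\cN(0,M/n)$ independently.\;
Write $W=\frac1N\sum_\ell Y_\ell Y_\ell^\top$ as $\begin{pmatrix}a&b^\top\\ b&V\end{pmatrix}$ with $a\in\R$. If $a=0$, \Return $\bot$.\;
\Return $\hat\mu=b/a$ and $\hat\Sigma=V-bb^\top/a$.\;
\end{algorithm}
\medskip

The matrix $\hat\Sigma$ is PSD because it is a Schur complement of $W$. We state accuracy in a form that does not require inverting $\Sigma$.

\begin{thm}\label{thm:main}
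Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP. Suppose that
\begin{equation}\label{eq:n}
n\ge\max\{N,\,4tm\},\qquad\text{where } m=\lceil4C(d+\log(5n/\beta))\rceil .
\end{equation}
Then it runs in time $O(n^2d^3)$. Moreover, for every $\mu\in\R^d$ and PSD $\Sigma\in\R^{d\times d}$, if $X_1,\dots,X_n\sim\cN(\mu,\Sigma)$ are independent, then with probability at least $1-\beta$ its output satisfies
\begin{equation}\label{eq:acc}
\hat\mu=\mu+\Sigma^{1/2}u,\qquad\hat\Sigma=\Sigma^{1/2}(\id+F)\Sigma^{1/2},\qquad\|u\|_2\le\alpha,\qquad\|F\|_F\le\alpha,
\end{equation}
for some vector $u$ and symmetric matrix $F$. Condition~\eqref{eq:n} holds for all
\[
n\ \ge\ \tilde O\left(\frac{d^2}{\alpha^2}+\frac{d^2\sqrt{\log(1/\delta)}}{\alpha\eps}+\frac{d\log(1/\delta)}{\eps}\right),
\]
where $\tilde O$ hides factors polylogarithmic in $d$, $1/\alpha$, $1/\beta$, $1/\eps$, and $\log(1/\delta)$.
\end{thm}

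\begin{proof}
The last claim follows by substituting $N=\tilde O(d^2/\alpha^2)$ and the value of $t$ into~\eqref{eq:n}. The algorithm performs $4tn\le n^2$ PSD tests, each by Gaussian elimination in time $O(d^3)$, and draws $N\le n$ Gaussian vectors. This gives the running time. For use below, Fact~\ref{fact:lap} and the choice of $t$ give
\begin{equation}\label{eq:tail}
\Pr[\xi\ge t/2]=\Pr[\xi\le-t/2]\le\tfrac12(\delta\beta)^6\le\min\{\delta/2,\ \beta/5\}.
\end{equation}

\emph{Privacy.} By post-processing, it suffices to treat the algorithm that outputs $\bot$ if the test fails and $(Y_1,\dots,Y_N)$ if it passes. Fix neighbors $X,X'$. Let $p,p'$ be their probabilities of passing, and let $Q,Q'$ be the corresponding laws of $(Y_1,\dots,Y_N)$. By Lemma~\ref{lem:stable} and Fact~\ref{fact:lap},
\[
p'\le e^{\eps/2}p\qquad\text{and}\qquad1-p'\le e^{\eps/2}(1-p).
\]
The second inequality accounts for the outcome $\bot$. It remains to show that $p'Q'(S)\le e^\eps pQ(S)+\delta$ for every event $S$ not containing $\bot$. If $h\ge t$, then $p\le\delta/2$ by~\eqref{eq:tail}, so $p'\le\delta$ and we are done. If $h<t$, then Lemma~\ref{lem:stable} and the choice of $t$ let us apply Lemma~\ref{lem:sampling} to $M/n$ and $M'/n$. It gives
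\[
p'Q'(S)\le p'\big(e^{\eps/2}Q(S)+\delta\big)\le e^\eps pQ(S)+\delta .
\]

\emph{Accuracy.} Write $X_j=\mu+\Sigma^{1/2}G_j$ with $G_j\sim\cN(0,\id_d)$ independent. Then
\[
Z_j=TU_j,\qquad\text{where}\quad U_j=\begin{pmatrix}1\\G_j\end{pmatrix}\quad\text{and}\quad T=\begin{pmatrix}1&0\\\mu&\Sigma^{1/2}\end{pmatrix}.
\]
Let $g_1,\dots,g_N\sim\cN(0,\id_{d+1})$ be independent of each other, of the $G_j$, and of $\xi$. Put $M_0=\frac1n\sum_jU_jU_j^\top$ and $H=\frac1N\sum_\ell g_\ell g_\ell^\top$. By~\eqref{eq:n}, there are at most $n$ blocks, each of size at least $m$. So Fact~\ref{fact:conc}, inequality~\eqref{eq:tail}, and union bounds over points and blocks show that each of the following fails with probability at most $\beta/5$:
\begin{enumerate}
\item[(i)] $\|U_j\|_2^2\le m/2$ for every $j$;
\item[(ii)] $\sum_{k\in B}U_kU_k^\top\succeq(m/2)\id$ for every block $B$;
\item[(iii)] $\xi\le t/2$;
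\item[(iv)] $\|M_0-\id\|_2\le\eta$;
\item[(v)] $\|H-\id\|_2\le\eta$.
\end{enumerate}

When (i) and (ii) hold, $U_jU_j^\top\preceq\sum_{k\in B}U_kU_k^\top$ for all $j$ and $B$. Multiplying by $T$ on the left and $T^\top$ on the right shows that $r(Z_j)=0$ for all $j$. Thus $h=0$ and $M/n=TM_0T^\top$. On such data we may therefore realize the algorithm's samples as $Y_\ell=TM_0^{1/2}g_\ell$.

Suppose now that all five events hold. The test passes by (iii), and $W=TW_0T^\top$ with $W_0=M_0^{1/2}HM_0^{1/2}$. By (iv) and (v),
\[
\|W_0-\id\|_2\le\|M_0\|_2\,\|H-\id\|_2+\|M_0-\id\|_2\le3\eta\le1/2 .
\]
Partition $W_0$ into $a_0,b_0,V_0$ in the same way as $W$. Then $a_0\ge1/2$, $\|b_0\|_2\le3\eta$, and $\|V_0-\id\|_2\le3\eta$. Multiplying out $W=TW_0T^\top$ gives
\[
a=a_0,\qquad b=a_0\mu+\Sigma^{1/2}b_0,\qquad V-\frac{bb^\top}{a}=\Sigma^{1/2}\Big(V_0-\frac{b_0b_0^\top}{a_0}\Big)\Sigma^{1/2}.
\]
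So the identities in~\eqref{eq:acc} hold with $u=b_0/a_0$ and $F=V_0-\id-b_0b_0^\top/a_0$. Finally, $\|u\|_2\le6\eta\le\alpha$ and $\|F\|_2\le3\eta+18\eta^2\le6\eta$, whence $\|F\|_F\le6\eta\sqrt d=\alpha$.
\end{proof}

\subsection{The Degenerate Case and Total Variation}

The proof never inverts $\Sigma$, $T$, or $M$, so it already covers degenerate Gaussians. For nonsingular $\Sigma$, \eqref{eq:acc} is exactly the pair of bounds in Theorem~\ref{thm:intro}. For singular $\Sigma$, it gives those bounds with $\Sigma^{-1/2}$ read as a pseudoinverse. It also shows that $\cN(\hat\mu,\hat\Sigma)$ is supported in the affine subspace that supports $\cN(\mu,\Sigma)$.

In either case, $\cN(\hat\mu,\hat\Sigma)$ and $\cN(\mu,\Sigma)$ are the images of $\cN(u,\id+F)$ and $\cN(0,\id)$ under $x\mapsto\mu+\Sigma^{1/2}x$. For $\alpha\le1/2$, the KL divergence of the latter pair is
\[
\tfrac12\big(\|u\|_2^2+\operatorname{tr}F-\log\det(\id+F)\big)\le\tfrac12\big(\|u\|_2^2+\|F\|_F^2\big)\le\alpha^2 .
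\]
Pinsker's inequality then bounds the total variation distance by $\alpha$. For $\alpha>1/2$, the bound $2\alpha$ is trivial. This completes the proof of Theorem~\ref{thm:intro}.

\begin{rem}
The preconditioning theorem of~\cite{KMSSU22} follows as well. Running Algorithm~\ref{alg:main} with $\eta=1/12$ takes $\tilde O\big((d^{3/2}\sqrt{\log(1/\delta)}+d\log(1/\delta))/\eps\big)$ samples, the spectral-norm rate of~\cite{BHS23}. The proof above gives $\|F\|_2\le1/2$, and so $\frac12\Sigma\preceq\hat\Sigma\preceq\frac32\Sigma$. If $A$ is the pseudoinverse of $\hat\Sigma^{1/2}$, then $A\Sigma A^\top$ has the same rank as $\Sigma$, and its nonzero eigenvalues lie in $[2/3,2]$.
\end{rem}

\end{document}
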